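# Learned Quantization: Three Complexity Phases for Strongly Convex Blackbox Optimization over a Hybrid Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization with a learned codebook is a hybrid problem: each of $d$ weights picks one of $k$ colors, and each color carries a continuous value. We study how many evaluations this problem requires when the loss is a noiseless blackbox that is smooth and strongly convex in the $d$ weights, with condition number $\kappa$. The optimizer must match the best $k$-color model up to error $\varepsilon$, and may use $t(k-1)+1$ colors for an integer $t$.

For fixed $t$ and $\kappa$, and $d/k$ above a constant, we find three phases. If $\kappa<t$, then $O(d\log(1/\varepsilon))$ evaluations suffice. Between $t$ and a second boundary, the cost lies between $(\log(d/k))^{\Omega(k)}$ and $(\log d)^{O(k)}\,d\log^2(1/\varepsilon)$. Beyond that boundary, exponentially many evaluations in $d$ are needed, even for $k=2$. We locate the second boundary at $\kappa=(12/\pi^2+o(1))\,t^2$ as $t\to\infty$. Our algorithms evaluate only quantized models, while the lower bounds allow gradient queries at arbitrary points. The proofs use a variance criterion that applies to any closed search space and is exact for product spaces.

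## 1 Introduction and Related Work

Our subject is a blackbox objective $f(m,c)$ with a combinatorial argument $m\in\{1,\dots,k\}^d$ and a continuous argument $c\in\mathbb R^k$. The *coloring* $m$ and the *codebook* $c$ together specify a model with weights $(c_{m_1},\dots,c_{m_d})$, and
$$f(m,c)=-\ell(c_{m_1},\dots,c_{m_d})$$
for a loss $\ell$. This form of weight sharing is a standard compression method (Han et al., 2016). It is also one of the two policy search spaces on which Song et al. (2021) tested ES-ENAS, their blackbox adaptation of ENAS (Pham et al., 2018).

Song et al. found experimentally that colorings and codebooks can be learned together from scratch. Their theorem compares single steps of two algorithms on smooth, strongly concave functions of continuous variables, and they note that it leaves hybrid spaces uncovered. Later analyses of mixed-variable evolutionary methods treat particular algorithms on benchmark functions (Hamano et al., 2026; Kötzing and Sander, 2026).

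In quantized training, guarantees usually concern a prescribed grid (Li et al., 2017). The closest to ours is that of Markov et al. (2023), who use a randomly shifted uniform grid to compete with a coarser uniform grid. Methods that learn the codebook, such as that of Carreira-Perpiñán and Idelbayev (2017), aim at local optimality.

More is known for sparsity. To match the best $k$-sparse vector, optimal iterative thresholding needs about $(2\kappa-1)k$ nonzeros (Liu and Barber, 2020), and adaptive regularization uses $O(\kappa k)$ (Axiotis and Sviridenko, 2021, 2022). Lin et al. (2026) show that a nearly linear dependence on $\kappa$ is necessary in polynomial time, under a Small-Set Expansion hypothesis. These results do not transfer directly to quantization. A sum of $t$ vectors with $k$ nonzeros has at most $tk$ nonzeros, whereas a sum of $t$ vectors with $k$ colors can have $k^t$ colors.

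We ask: **how many extra colors make the best quantized model efficiently matchable?** We work with the noiseless, smooth, strongly convex losses of Song et al.'s theorem, and allow $t(k-1)+1$ colors for an integer $t$. Theorem 2 gives two boundaries, one at $\kappa=t$ and one at $\kappa\sim12t^2/\pi^2$ for large $t$. Between them, the problem is easy if either the optimal coloring or the optimal codebook is given. Yet when both are unknown and $d/k$ exceeds a constant, polynomially many evaluations suffice only for $k=O(\log d/\log\log d)$. To our knowledge, these are the first matching upper and lower thresholds for learned codebooks.

Several ingredients come from earlier work:

- Convexifying a squared norm over a nonconvex set underlies the $k$-support norm (Argyriou et al., 2012).
- Updating dense weights with gradients from a quantized model follows Courbariaux et al. (2015).
- Averaging independent samples is Maurey's method (Pisier, 1981), and random grid shifts are classical dithering (Gray and Stockham, 1993).
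- Our codebook enumeration resembles the exponential grids of Har-Peled and Mazumdar (2004).
- Hiding a random direction from an oracle goes back to Nemirovski and Yudin (1983).

## 2 Unbiased-Child Method

**Preliminaries.** Let $\mathcal F_\kappa$ be the class of $1$-strongly convex, $\kappa$-smooth functions on $\mathbb R^d$, and write $\ell^*=\min_{\mathbb R^d}\ell$. Let $S\subseteq Q\subseteq\mathbb R^d$ be nonempty closed sets. We compete with the models in $S$, using the *child models* in $Q$.

In problem $\mathrm P(S,Q)$, an algorithm receives $\kappa$, a point $x_0\in S$, a bound $\Delta\ge\ell(x_0)-\ell^*$, and an accuracy $0<\varepsilon\le\Delta/3$. For every $\ell\in\mathcal F_\kappa$ consistent with these data, it must output, with probability at least $2/3$, a point
$$x\in Q\quad\text{with}\quad \ell(x)\le\min_S\ell+\varepsilon .$$
We count evaluations only. **Upper bounds use function values alone. Lower bounds allow each evaluation to return the value and gradient at any point of $\mathbb R^d$.**

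The central quantity is the least variance of an unbiased random representation of $\mu$ in $S$:
$$V_S(\mu)=\inf\{\mathbb E\|Y-\mu\|^2:\ Y\in S,\ \mathbb EY=\mu\}.$$
The function $\Phi_S=V_S+\|\cdot\|^2$ is the convex envelope of the function equal to $\|\cdot\|^2$ on $S$ and $+\infty$ elsewhere. That function is lower semicontinuous and grows superlinearly. Hence $\Phi_S$ is closed, and wherever it is finite the infimum is attained by a distribution with at most $d+1$ atoms (Rockafellar and Wets, 1998, Corollary 3.47). Biconjugation gives
$$V_S(\mu)=\sup_\theta\big[\operatorname{dist}^2(\theta,S)-\|\theta-\mu\|^2\big].\tag{1}$$
We define the *variance ratio*
$$\tau(S,Q)=\sup\{\tau>0:\ \tau V_Q\le V_S\text{ everywhere}\}\ \ge1 .$$

### 2.1 Algorithm

Suppose $\tau V_Q\le V_S$ for some $\tau>\kappa$. Set
$$\delta=\frac{1-\kappa/\tau}{3},\quad a=1-\delta,\quad b=1-2\delta,\quad \eta=\frac{\delta^2}{20\kappa},\quad \sigma=\frac{\delta\sqrt\varepsilon}{4\kappa\sqrt d}.$$

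> **Algorithm 1.** Start from shared weights $\theta=x_0$ and repeat:
>
> 1. Let $\mu$ minimize $\frac a2\|\mu-\theta\|^2+\frac b2V_S(\mu)$.
> 2. Choose a distribution on at most $d+1$ children in $Q$, with mean $\mu$ and variance $V_Q(\mu)$. Evaluate all these children.
> 3. Draw a child $X$ from this distribution. Set $\hat g_i=(\ell(X+\sigma e_i)-\ell(X))/\sigma$ for $i=1,\dots,d$.
> 4. Update $\theta\leftarrow\theta+\eta\,(X-\theta-\hat g/a)$.
>
> Return the best child evaluated in step 2.

#### 2.1.1 Updating the Weights

As in ES-ENAS, a single weight vector is trained through perturbations of sampled children. Step 4 combines a gradient step with a pull toward the sampled child. An iteration costs at most $2d+1$ evaluations, which can run in parallel. Every evaluated point differs from a child in at most one coordinate.

#### 2.1.2 Updating the Controller

Steps 1 and 2 determine the sampling distribution from $\theta$ alone. The objective in step 1 is $\delta$-strongly convex, since $\Phi_S$ is convex and $a-b=\delta$.

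The reason for this design is a comparison of two costs. By strong convexity, any distribution on $S$ with mean $\mu$ has expected loss at least $\ell(\mu)+V_S(\mu)/2$. By smoothness, the sampled children have expected loss at most $\ell(\mu)+\kappa V_Q(\mu)/2$. So the children do at least as well when $\kappa\le\tau(S,Q)$. On product spaces, this comparison gives the exact threshold.

**Theorem 1.** *Let $S\subseteq Q\subseteq\mathbb R^d$ be nonempty and closed.*

1. *If $\kappa<\tau(S,Q)$, then Algorithm 1, with any $\tau\in(\kappa,\tau(S,Q))$, solves $\mathrm P(S,Q)$ in $O\big(d\kappa\delta^{-2}\log\frac{\kappa\Delta}{\delta\varepsilon}\big)$ evaluations.*
2. *We have $\tau(S^n,Q^n)=\tau(S,Q)$ for all $n$. If $\kappa>\tau(S,Q)$, then $\mathrm P(S^n,Q^n)$ requires $e^{\Omega(n)}$ evaluations as $n\to\infty$, even with $\Delta/\varepsilon$ bounded.*

## 3 Curse of the Unknown Codebook

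Let $T_k\subseteq\mathbb R^d$ be the set of vectors with at most $k$ distinct entries. This is not a product space, because all coordinates share one unknown codebook. That coupling splits the single threshold of Theorem 1 into two. Full proofs are in Appendix A.

**Theorem 2.** *There are numbers $\kappa_t^-$ and $\kappa_t^+$, depending only on the integer $t\ge1$, with*
$$\kappa_t^\pm=\Big(\frac{12}{\pi^2}+o(1)\Big)t^2\quad(t\to\infty),\qquad \kappa_t^-\ge\frac1{\sin^2(\pi/(2t))},$$
*such that the following holds. Let $d\ge k\ge2$, $s=t(k-1)+1$ and $\Lambda=\log(\Delta/\varepsilon)$. For constants $c,C>0$ depending only on $t$ and $\kappa$, the number of evaluations needed for $\mathrm P(T_k,T_s)$ is:*

- **(a)** *at most $Cd\Lambda$, if $\kappa<t$;*
- **(b)** *at least $(\log(d/k))^{ck}$, if $\kappa>t$ and $d\ge Ck$;*
- **(c)** *at most $(C\log d)^{3k/2}\,d\Lambda^2$, if $\kappa<\kappa_t^-$;*
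- **(d)** *at least $e^{cd}$, if $\kappa>\kappa_t^+$ and $d\ge Ck$.*

*The algorithms in (a) and (c) evaluate only points of $T_{s+1}$. The lower bounds hold on instances with $\Delta/\varepsilon\le C\log d$.*

The middle phase $t<\kappa<\kappa_t^-$ is nonempty for every $t\ge3$. In it, (b) and (c) give the following dichotomy.

**Corollary 3.** *Fix $t<\kappa<\kappa_t^-$, and let $d\to\infty$ with $2\le k\le d/C$, for a sufficiently large constant $C$. Then $\mathrm P(T_k,T_s)$ can be solved in $\operatorname{poly}(d,\Lambda)$ evaluations if and only if $k=O(\log d/\log\log d)$.*

The hardness of this phase comes from the hybrid structure. Given the optimal coloring, the problem is convex. Given the optimal codebook, Lemma 7 and Theorem 1 solve it in $O(d\Lambda)$ evaluations for every $k$.

We can read $\log_2t$ as the extra resolution in bits. Under a polynomial budget, small codebooks need about $\frac12\log_2\kappa$ extra bits, while large ones need about $\log_2\kappa$. The linear policies of Song et al. have $k\ge\sqrt d$, a scaling on the large side.

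Three geometric facts explain the phases.

1. The atoms of a minimum-variance distribution on $T_k$ all sort the coordinates in the same order. Averaging $t$ of them therefore gives only $t(k-1)+1$ colors, and divides the variance by $t$.
2. Near a known codebook, a randomly shifted Chebyshev grid divides the variance by about $12t^2/\pi^2$. This constant is optimal.
3. Each color class can have any of about $\log d$ size scales. Locating the codebook amounts to finding these scales, and an adversary can hide them.

## 4 Conclusions, Limitations, and Broader Impact Statement

**Conclusion:** For smooth, strongly convex losses, learned quantization has an easy phase, a phase exponential in $k\log\log d$ (for $d\ge k^2$), and a phase at least exponential in $d$. The first boundary is exact, and the second is asymptotically exact.

**Limitations:** We assume exact evaluations and global strong convexity, which neural network losses generally lack. We bound evaluations rather than running time, and the lower bounds are worst-case. The ratio $t$ is an integer. The point $\kappa=t$, the window between $\kappa_t^-$ and $\kappa_t^+$, and the constant in the middle-phase exponent remain undetermined.

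**Broader Impact:** The results are theoretical. The variance ratio can be computed without reference to a loss, so it may help in comparing search spaces before any training is done.

## References

- Argyriou, A., Foygel, R., and Srebro, N. (2012). Sparse prediction with the $k$-support norm. *NeurIPS*.
- Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
- Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274.
- Carreira-Perpiñán, M. Á. and Idelbayev, Y. (2017). Model compression as constrained optimization, with application to neural nets. Part II: Quantization. arXiv:1707.04319.
- Courbariaux, M., Bengio, Y., and David, J.-P. (2015). BinaryConnect: Training deep neural networks with binary weights during propagations. *NeurIPS*.
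- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*.
- Hamano, R., Uchida, K., and Shirakawa, S. (2026). Convergence analysis of evolution strategies for mixed-integer optimization. arXiv:2605.21000.
- Han, S., Mao, H., and Dally, W. J. (2016). Deep compression. *ICLR*.
- Har-Peled, S. and Mazumdar, S. (2004). On coresets for $k$-means and $k$-median clustering. *STOC*.
- Kötzing, T. and Sander, J. (2026). Analysis of the (1+1)-EA-ES-Bilevel on mixed discrete-continuous optimization problems with interactions. arXiv:2611.24251.
- Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. (2017). Training quantized nets: A deeper understanding. *NeurIPS*.
- Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
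- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.
- Markov, I., Vladu, A., Guo, Q., and Alistarh, D. (2023). Quantized distributed training of large models with convergence guarantees. arXiv:2302.02390.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pham, H., Guan, M., Zoph, B., Le, Q., and Dean, J. (2018). Efficient neural architecture search via parameter sharing. *ICML*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.
- Song, X., Choromanski, K., Parker-Holder, J., et al. (2021). ES-ENAS: Efficient evolutionary optimization for large hybrid search spaces. arXiv:2101.07415.

# Appendix

## A Theory

### A.1 Guarantees for Algorithm 1

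The next proposition does not require $x_0\in S$.

**Proposition 4.** *Suppose $\tau V_Q\le V_S$ with $\tau>\kappa$, and that $\ell(x_0)$ and $\min_S\ell$ are both at most $\ell^*+\Delta$. The probability that $n$ iterations find no child of loss at most $\min_S\ell+\varepsilon$ is at most*
$$\Big(1+\frac{2\kappa\Delta}{\delta\varepsilon}\Big)e^{-\eta n/2}.$$

*Proof.* For given $\theta$, let $W(x)=\ell(x)-\frac a2\|x-\theta\|^2$. This function is $\delta$-strongly convex and $(\kappa-a)$-smooth. Let $z$ be its minimizer, let $\mu$ be as in step 1, and put $V=V_S(\mu)$. Define
$$\Psi(\theta)=W(z)+\tfrac a2\|\mu-\theta\|^2+\tfrac b2V .$$
Replacing both minimizers by any $y\in S$ shows that $\Psi\le\min_S\ell$.

*Smoothness of the potential.* We have $\Psi(\theta)=-F^*(-a\theta)-H^*(a\theta)$, where $F=\ell-\frac a2\|\cdot\|^2$ and $H=\frac a2\|\cdot\|^2+\frac b2V_S$. Both functions are closed and $\delta$-strongly convex, so their conjugates are $1/\delta$-smooth. Thus $\nabla\Psi=a(z-\mu)$, and $\Psi$ is $2a^2/\delta$-smooth.

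Step 4 reads $\theta^+=\theta-(\eta/a)u$, where $u=\nabla W(X)+e$. The finite-difference error satisfies $\|e\|\le\kappa\sigma\sqrt d/2=\delta\sqrt\varepsilon/8$. Hence
$$\Psi(\theta^+)\ge\Psi(\theta)+\eta\langle u,\mu-z\rangle-\frac{\eta^2}{\delta}\|u\|^2.\tag{2}$$

*Expected progress.* Let $v=\mathbb E\|X-\mu\|^2\le V/\tau$, and set
$$D=\mathbb E\ell(X)-\Psi(\theta),\qquad P=D+\tfrac\delta2V,\qquad A=\mathbb EW(X)-W(z).$$
Expanding the square gives $A=D+\frac b2V-\frac a2v$. By convexity, and then smoothness at the minimizer $z$,
$$\langle\nabla W(X),\mu-z\rangle\ge W(X)-W(z+X-\mu)\ge W(X)-W(z)-\tfrac{\kappa-a}2\|X-\mu\|^2.$$
Since $b-\kappa/\tau=\delta$, taking expectations gives
$$\mathbb E\langle\nabla W(X),\mu-z\rangle\ge D+\tfrac b2V-\tfrac\kappa2v\ge P.$$

*Error terms.* Let $Z=\min_S\ell+\varepsilon-\Psi(\theta)\ge\varepsilon$. Suppose no child in the current iteration is good enough, an event determined by $\theta$. Then $P\ge D\ge Z\ge\varepsilon$, and so $A\le P/\delta$. Smoothness, strong convexity and Jensen's inequality give
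$$\mathbb E\|\nabla W(X)\|^2\le2\kappa A\le\frac{2\kappa P}\delta,\qquad \|\mu-z\|^2\le\frac{2A}\delta\le\frac{2P}{\delta^2}.$$
It follows that $|\langle e,\mu-z\rangle|\le P/4$ and $\mathbb E\|u\|^2\le5\kappa P/\delta$. Substituting in (2),
$$\mathbb E\Psi(\theta^+)-\Psi(\theta)\ge\tfrac34\eta P-\frac{5\kappa\eta^2}{\delta^2}P=\tfrac12\eta P\ge\tfrac12\eta Z.$$

*Iteration.* Let $E_n$ be the event that the first $n$ iterations fail, and let $Z_n$ be the value of $Z$ after them. Then
$$\varepsilon\Pr(E_n)\le\mathbb E[Z_n\mathbf 1_{E_n}]\le(1-\eta/2)^nZ_0.$$
Finally, $\Psi(x_0)\ge\ell(x_0)-\|\nabla\ell(x_0)\|^2/(2\delta)\ge\ell^*-\kappa\Delta/\delta$. So $Z_0\le\varepsilon+2\kappa\Delta/\delta$. ∎

### A.2 Rounding Guarantees

Throughout, $k\ge2$ and $s=t(k-1)+1$.

**Lemma 5 (common ordering).** *We have $t\,V_{T_s}\le V_{T_k}$.*

*Proof.* The set $T_k$ contains the coordinate axes, so $\Phi_{T_k}$ is finite everywhere. Fix $\mu$, let $2\theta$ be a subgradient of $\Phi_{T_k}$ at $\mu$, and let a finitely supported $Y$ attain $V_{T_k}(\mu)$. For every $y\in T_k$,
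$$\|y\|^2\ge\mathbb E\|Y\|^2+2\langle\theta,y-\mu\rangle,$$
which rearranges to $\|y-\theta\|^2\ge\mathbb E\|Y-\theta\|^2$. So every atom of $Y$ is a nearest point of $T_k$ to $\theta$.

A nearest point $y$ has two properties. First, each $y_i$ is a value of $y$ closest to $\theta_i$. Second, each value of $y$ is the mean of $\theta$ over its color class.

The first property gives $y_i\le y_j$ whenever $\theta_i<\theta_j$. Suppose instead that $\theta_i=\theta_j$ but $y_i\ne y_j$. Then $\theta_i$ is midway between $y_i$ and $y_j$, so moving $i$ to the class of $j$ produces another nearest point. This move changes the mean of that class, contradicting the second property.

Thus all atoms of $Y$ are nondecreasing along one ordering of the coordinates, and each has at most $k-1$ jumps. The average of $t$ independent copies of $Y$ has at most $t(k-1)$ jumps, so it lies in $T_s$. Its mean is $\mu$ and its variance is $V_{T_k}(\mu)/t$. ∎

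**Lemma 6 (dithered Chebyshev grid).** *There are numbers $\kappa_t^-$ as in Theorem 2 and, for each $t$, a random function $q:[-1,1]\to\mathbb R$ with the following properties. Every realization takes at most $t+1$ values and satisfies $q(\pm1)=\pm1$. For every $x$,*
$$\mathbb Eq(x)=x,\qquad \operatorname{Var}q(x)\le(1-x^2)/\kappa_t^-.$$

*Proof.* Let $x$ lie between $x_1=\cos(A+B)$ and $x_2=\cos(A-B)$. Unbiased rounding to these two nodes has variance
$$(x-x_1)(x_2-x)=(1-x^2)\sin^2B-(x\cos B-\cos A)^2\le(1-x^2)\sin^2B.\tag{3}$$
So the nodes $\cos(j\pi/t)$, $0\le j\le t$, achieve the constant $1/\sin^2(\pi/(2t))$.

For large $t$ we do better. Put $J=\lceil\sqrt t\rceil$ and $h=\pi/(2(t-2J-2))$, and write $x=\cos\varphi$ with $\varphi\in[0,\pi]$.

If $\varphi$ is within $Jh$ of $0$ or $\pi$, round without bias between adjacent nodes $\pm\cos(jh)$, $0\le j\le J$. This uses $2J+2$ values. By (3), the variance is at most $(1-x^2)h^2/4$.

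Otherwise, let $\hat\varphi$ be the point nearest to $\varphi$ in the grid $2h\mathbb Z+U$. Here $U$ is uniform on $[0,2h]$ and is shared by all $x$. Set
$$q(x)=\frac h{\sin h}\cos\hat\varphi.$$
Since $\hat\varphi\in[0,\pi]$, this uses at most $\pi/(2h)+1=t-2J-1$ further values.

The offset $\xi=\hat\varphi-\varphi$ is uniform on $[-h,h]$, so $\mathbb Eq(x)=x$. As $\sin\xi$ and $\cos\xi$ are uncorrelated,
$$\operatorname{Var}q(x)\le\Big(\frac h{\sin h}\Big)^2\Big(\frac{h^2}3\sin^2\varphi+\frac{h^4}4\Big).$$
In this range $\sin\varphi\ge2Jh/\pi$. The variance is therefore at most $(1+o(1))(h^2/3)(1-x^2)$, uniformly in $x$. Finally, $h^2/3\sim\pi^2/(12t^2)$. We take $\kappa_t^-$ from the better of the two constructions. ∎

Fix $\rho\in(0,1/4)$, and let $R=\{r_1<\dots<r_p\}$ be a reference codebook with $p\le k$. Call $c\in\mathbb R^p$ *close to $R$* if $|c_j-r_j|$ is at most $\rho^2$ times each gap of $R$ adjacent to $r_j$. For $p=1$, require $c_1=r_1$. Let $S(R)\subseteq T_k$ be the compact set of models with an arbitrary coloring and a codebook close to $R$.

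**Lemma 7 (nearly known codebook).** *We have $(1-4\rho)\,\kappa_t^-\,V_{T_s}\le V_{S(R)}$.*

*Proof.* The case $p=1$ is trivial. Let $Y\in S(R)$ be finitely supported, with mean $\mu$ and random codebook $c$. Put $\bar c=\mathbb Ec$. Every realization of $c$ is increasing, so each $\mu_i$ lies in some interval $[\bar c_j,\bar c_{j+1}]$. Write $u=\mu_i-\bar c_j$ and $w=\bar c_{j+1}-\mu_i$. We claim that
$$\operatorname{Var}Y_i\ge(1-4\rho)\,uw.\tag{4}$$
By symmetry, assume $u\le w$. With $g=r_{j+1}-r_j$, we then have $g/4\le w\le(1+2\rho^2)g$.

*Case $u\ge\rho^2g$.* The standard deviations of $c_j$ and $c_{j+1}$ are at most $\rho^2g\le2\rho\sqrt{uw}$. Since $(Y_i-c_j)(Y_i-c_{j+1})\ge0$ always,
$$uw\le\operatorname{Cov}(Y_i-c_j,\,Y_i-c_{j+1})\le\big(\sqrt{\operatorname{Var}Y_i}+2\rho\sqrt{uw}\big)^2.$$
This gives (4).

*Case $u<\rho^2g$.* Now $\mu_i-c_j\le3\rho^2g$ always. Let $Z=Y_i-c_j$, so that $\mathbb EZ_+\ge\mathbb EZ=u$. Whenever $Z>0$ we have $Z\ge(1-2\rho^2)g$, and hence $Y_i-\mu_i\ge(1-6\rho^2)Z$. Therefore
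$$\operatorname{Var}Y_i\ge(1-6\rho^2)^2(1-2\rho^2)\,gu\ge(1-16\rho^2)\,uw,$$
which again gives (4).

Rescale the function of Lemma 6 to each gap of $\bar c$, and apply it to all the $\mu_i$ in that gap. Adjacent gaps share an endpoint, so the resulting vector has at most $t(p-1)+1\le s$ values. Its mean is $\mu$, and coordinate $i$ has variance at most $uw/\kappa_t^-$. Summing over $i$ and using (4) proves the lemma. ∎

### A.3 Codebook Search Guarantees

To use Lemma 7, we need each value of the optimal codebook to within a fraction of its adjacent gaps. We first show that these gaps cannot be too small.

Let $y$ minimize $\ell$ over $T_k$, with values $c_1<\dots<c_p$ on classes of sizes $n_1,\dots,n_p$. Put $\Gamma=\ell(y)-\ell^*$ and $H=1+\ln d$. By optimality of the codebook, $g=\nabla\ell(y)$ sums to zero on every class.

**Lemma 8 (separation).** *If $\Gamma>0$, then $p\ge2$, and for every $j<p$,*
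$$\min(n_j,n_{j+1})\,(c_{j+1}-c_j)^2\ge\frac{\Gamma}{4\kappa^2kH}.$$

*Proof.* Strong convexity gives $\|g\|^2\ge2\Gamma$. Split each class by the sign of $g$. One of the at most $2k$ parts has $\sum g_i^2\ge\Gamma/k$.

Sort that part by decreasing magnitude. Since $\sum_{i\le d}1/i\le H$, some index $i$ satisfies $i\,g_{(i)}^2\ge\Gamma/(kH)$. The first $i$ coordinates form a set $A$, contained in one class, with
$$E:=\langle g,\mathbf 1_A\rangle^2/|A|\ge\Gamma/(kH).$$

Let $u=-\frac{\langle g,\mathbf 1_A\rangle}{2\kappa|A|}\mathbf 1_A$. Adding $u$ to $y$ lowers the loss and adds at most one color, so $p=k\ge2$.

Let $w$ shift the smaller of classes $j$ and $j+1$ onto the value of the other. Then $\langle g,w\rangle=0$ and $y+u+w\in T_k$. Optimality and smoothness give
$$0\le\langle g,u\rangle+\kappa\|u\|^2+\kappa\|w\|^2=-\frac E{4\kappa}+\kappa\|w\|^2 .$$
Since $\|w\|^2=\min(n_j,n_{j+1})(c_{j+1}-c_j)^2$, the claim follows. ∎

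**Lemma 9 (short list).** *From $x\in T_s$ and $L>0$ one can construct, without evaluations, at most $(C\log d)^{3k/2}$ reference codebooks, where $C=C(t,\kappa,\rho)$. If $\ell(y)\le\ell(x)\le\ell^*+L$, then one of them satisfies*
$$\min_{S(R)}\ell\le\max\{\ell(y),\ \ell^*+L/4\}.$$

*Proof.* Put $\xi=\rho^2/(12\kappa)$ and $h=\xi\sqrt{L/(kH)}$. List all sets of the form
$$\{\,r_j=a_j+z_jh/\sqrt{N_j}\ :\ 1\le j\le p'\,\},\qquad 1\le p'\le k,$$
where:

- $a_1\le\dots\le a_{p'}$ are values of $x$;
- each $N_j$ is a power of two in $[1,2d)$;
- $z\in\mathbb Z^{p'}$ satisfies $\|z\|^2\le16kH/\xi^2$.

For each $p'$, there are at most $2^{s+k}$ choices of $a$ and $(2+\log_2d)^k$ choices of $N$. A volume bound gives at most $(C\sqrt H)^k$ choices of $z$. This proves the size bound.

Under the hypothesis, both $x$ and $y$ lie within $\sqrt{2L}$ of the unconstrained minimizer. So $\|x-y\|^2\le8L$. Let $a_j$ be the value of $x$ nearest to $c_j$, breaking ties downward. These values are nondecreasing, and
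$$\sum_jn_j(c_j-a_j)^2\le8L.$$
Choose $N_j\in[n_j,2n_j)$, and obtain $z_j$ by rounding $(c_j-a_j)\sqrt{N_j}/h$ toward zero. Then $\|z\|^2\le16L/h^2=16kH/\xi^2$. So the resulting set $R$ is on the list, and
$$|r_j-c_j|\le h/\sqrt{n_j}.$$

*Case $\Gamma\ge L/8$.* By Lemma 8, $|r_j-c_j|$ is at most $\sqrt{32}\,\kappa\xi\le\rho^2/2$ times each gap of $c$ adjacent to $c_j$. Hence the $r_j$ are increasing, and their gaps are at least half those of $c$. So $c$ is close to $R$, and $y\in S(R)$.

*Case $\Gamma<L/8$.* Replace each $c_j$ in $y$ by $r_j$ to obtain $y'\in S(R)$. Then $\langle g,y'-y\rangle=0$ and $\|y'-y\|^2\le kh^2\le\xi^2L$. Smoothness gives $\ell(y')-\ell^*\le L/8+\kappa\xi^2L/2\le L/4$. ∎

### A.4 Lower Bounds

The hard losses are quadratics whose curvature drops from about $\kappa$ to about $1$ along one hidden direction. Fix $\kappa>1$ and $\lambda\in(0,1)$, and put
$$\kappa_2=\frac{\kappa-1}{(1+\lambda)^2+\lambda},\qquad\kappa_1=\kappa-\lambda\kappa_2,\qquad\omega=\kappa_1-(1-\lambda)^2\kappa_2.$$
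As $\lambda\to0$, we have $\kappa_1\to\kappa$ and $\omega\to1$.

Given points $\theta,\mu,y$, let $u=(y-\mu)/\|y-\mu\|$, with $u=0$ if $y=\mu$. Define
$$\ell_0(x)=\frac{\kappa_1}2\|x-\theta\|^2,\qquad \ell_y(x)=\ell_0(x)-\frac{\kappa_2}2\big(\langle u,x-\mu\rangle-\lambda\|x-\mu\|\big)_+^2.$$
Direct expansion gives
$$\ell_y(y)-\ell_0(\mu)=-\kappa_1\langle\theta-\mu,y-\mu\rangle+\frac\omega2\|y-\mu\|^2.\tag{5}$$

**Lemma 10 (hiding).** *Every $\ell_y$ belongs to $\mathcal F_\kappa$. Suppose a random $Y$ satisfies*
$$\Pr\big(\langle v,Y-\mu\rangle>\lambda\|v\|\,\|Y-\mu\|\big)\le p_0\quad\text{for every fixed }v.$$
*Consider an algorithm whose inputs do not depend on $Y$ and which makes at most $N$ evaluations of $\ell_Y$. Its output $x$ satisfies $\ell_Y(x)=\ell_0(x)$ with probability at least $1-(N+1)p_0$.*

*Proof.* Let $\phi(z)=\langle u,z\rangle-\lambda\|z\|$. The function $\frac12\phi_+^2$ is continuously differentiable. It vanishes with its gradient outside the open convex cone $\{\phi>0\}$. Inside the cone, its Hessian is
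$$\nabla\phi\nabla\phi^\top-\frac{\lambda\phi}{\|z\|}\Big(I-\frac{zz^\top}{\|z\|^2}\Big),$$
whose eigenvalues lie in $[-\lambda,(1+\lambda)^2]$. Along every line, the second derivative of $\ell_y$ therefore lies piecewise in
$$[\kappa_1-(1+\lambda)^2\kappa_2,\ \kappa_1+\lambda\kappa_2]=[1,\kappa].$$

Fix the algorithm's random seed and run it on $\ell_0$. This produces at most $N$ queries and one output, all independent of $Y$. By a union bound, with probability at least $1-(N+1)p_0$ none of these points lies in $\mu+\{\phi>0\}$. On that event, the run on $\ell_Y$ is identical. ∎

**Lemma 11 (independent blocks).** *Let $Y\in S$ consist of $n$ independent blocks $Y_i$, with mean $\mu$ and total variance $V$. Suppose that $\|Y_i-\mu_i\|\le B$ and $\|\theta_i-\mu_i\|\le B$ for all $i$, and that for some $\gamma>0$,*
$$V\ge\gamma n,\qquad \kappa\big[\operatorname{dist}^2(\theta,Q)-\|\theta-\mu\|^2\big]\ge V+\gamma n.$$
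*Then for $n\ge C$, problem $\mathrm P(S,Q)$ requires $e^{cn}$ evaluations, with $\Delta/\varepsilon\le C$. The constants depend only on $\kappa,\gamma,B$.*

*Proof.* On $Q$ we have $\ell_0-\ell_0(\mu)\ge\frac{\kappa_1}{2\kappa}(V+\gamma n)$. At $y=Y$, the right side of (5) is a sum of $n$ independent bounded terms, with mean $\omega V/2$.

Since $V\le B^2n$, a small constant $\lambda$ makes the first bound exceed this mean by at least $\gamma n/4$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
$$\ell_Y(Y)\le\min_Q\ell_0-\gamma n/8\qquad\text{and}\qquad\|Y-\mu\|^2\ge\gamma n/2.$$
For each fixed $v$, Hoeffding's inequality also gives
$$\Pr\Big(\langle v,Y-\mu\rangle>\lambda\|v\|\sqrt{\gamma n/2}\Big)\le e^{-\lambda^2\gamma n/(4B^2)}.$$
So Lemma 10 applies with $p_0=e^{-\Omega(n)}$. For $\varepsilon=\gamma n/10$, the success probability is at most $(N+2)e^{-\Omega(n)}$.

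Take $x_0$ to be any fixed possible value of $Y$. Since $\nabla\ell_Y(\mu)=\nabla\ell_0(\mu)$, we have $\|\nabla\ell_Y(x_0)\|\le2\kappa B\sqrt n$. Hence $\Delta=2\kappa^2B^2n$ is admissible. ∎

### A.5 Putting Things Together

**Proof of Theorem 1.** Part 1 follows from Proposition 4.

For part 2, variances add over blocks, so $V_{S^n}$ and $V_{Q^n}$ are sums of their blockwise versions. The two ratios are therefore equal.

If $\kappa>\tau(S,Q)$, some $\mu$ has $\kappa V_Q(\mu)>V_S(\mu)$. Then $0<V_Q(\mu)\le V_S(\mu)<\infty$. By (1), some $\theta$ satisfies
$$\kappa\big[\operatorname{dist}^2(\theta,Q)-\|\theta-\mu\|^2\big]>V_S(\mu).$$
Apply Lemma 11 to $n$ independent copies of a finitely supported distribution attaining $V_S(\mu)$, with $\theta$ repeated in every block. ∎

**Proof of Theorem 2(a).** Combine Lemma 5 with Proposition 4, taking $\tau=t$. Changing one coordinate adds at most one color, so all evaluations lie in $T_{s+1}$. ∎

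**Proof of Theorem 2(b).** *Construction.* Fix a small $\gamma>0$ and an integer $M\ge1/\gamma$ with $(1+\frac2{M-1})^2\le1+\gamma$. Put
$$G=1+\lfloor\gamma(k-1)\rfloor,\qquad K=k-G,\qquad J=\Big\lfloor\frac{\log(d/k)}{2\log M}\Big\rfloor-1.$$
Then $K\ge(1-\gamma)(k-1)$ and $G\ge\gamma K$. Also, $J$ is as large as we wish once $d/k$ is large.

Form $G$ disjoint groups of coordinates, each consisting of blocks of sizes $M^{2j}$ for $j=0,\dots,J$. A group has fewer than $M^{2J+2}\le d/k$ coordinates, so the groups fit. Let $e_{ij}$ equal $M^{-j}$ on block $j$ of group $i$, and zero elsewhere. These vectors are orthonormal.

Let $w$ equal $i(1+\sqrt{2d})$ on group $i$. Set
$$v=\sum_{i,j}e_{ij},\qquad\theta=w+\frac v{\kappa_1},\qquad\mu=w+\frac{M^{-J}}{\kappa_1}\mathbf 1,\qquad Y=\mu+\sum_{(i,j)\in I}e_{ij},$$
where $I$ is a uniformly random $K$-subset of the $GJ$ pairs with $j<J$. On unused coordinates, give $\theta$, $\mu$ and $Y$ the value that $\mu$ takes on the first group.

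The vector $\mu$ has $G$ values, so $Y\in T_k$. Moreover,
$$\kappa_1(\theta-\mu)=\sum_{i}\sum_{j<J}(1-M^{j-J})\,e_{ij}.$$
Thus $\kappa_1^2\|\theta-\mu\|^2\le GJ$, and (5) gives
$$\ell_Y(Y)-\ell_0(\mu)\le-\big(1-\gamma-\tfrac\omega2\big)K.\tag{6}$$

*One color captures about one block.* Let $A$ be a nonempty subset of one group. Write $\sqrt{|A|}=M^jr$ with $j$ an integer and $1\le r<M$. Then
$$\frac{\langle v,\mathbf 1_A\rangle}{\sqrt{|A|}}\le\frac{\sum_{l=0}^jM^l+|A|M^{-j-1}}{M^jr}\le\frac M{(M-1)r}+\frac rM\le1+\frac2{M-1}.$$
The last step uses convexity in $r$.

Now take $x\in T_s$. If $x$ uses the same value in two groups, then $\|x-\theta\|^2\ge d\ge\|v\|^2/\kappa_1^2$. Otherwise, on the used coordinates, each color class lies within one group, so $x-w$ is constant on each class. Projecting $v$ onto the class indicators then captures squared norm at most $(1+\gamma)s$. In both cases,
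$$\kappa_1^2\|x-\theta\|^2\ge G(J+1)-(1+\gamma)s.$$
Using $G\ge1$ and $s\le2t(k-1)$, we obtain
$$\ell_0(x)-\ell_0(\mu)\ge-\frac{(1+\gamma)s-G}{2\kappa_1}\ge-\frac{(1+2\gamma)\,t(k-1)}{2\kappa_1}.\tag{7}$$
Since $\kappa>t$, small constants $\gamma$ and $\lambda$ make (7) exceed (6) by at least $2c_0k$, for some $c_0(t,\kappa)>0$.

Take $\varepsilon=c_0k$, $x_0=\mu$ and $\Delta=kJ$. This $\Delta$ is admissible because $\|\nabla\ell_Y(\mu)\|^2\le GJ$.

*The chosen blocks are hidden.* Fix a unit vector, with coefficients $\alpha_{ij}$ along the $e_{ij}$. Call a pair *heavy* if $\alpha_{ij}>\lambda/(2\sqrt K)$. There are at most $4K/\lambda^2$ heavy pairs.

If $\sum_I\alpha_{ij}>\lambda\sqrt K$, the heavy pairs in $I$ contribute more than $\lambda\sqrt K/2$. By Cauchy–Schwarz, $I$ then contains more than $\lambda^2K/4$ of them. View $I$ as $K$ draws without replacement. For large $J$, a union bound over subsets of the draws shows that this event has probability at most
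$$2^K\Big(\frac{4K}{\lambda^2GJ}\Big)^{\lambda^2K/4}\le2^K\Big(\frac4{\gamma\lambda^2J}\Big)^{\lambda^2K/4}\le J^{-\lambda^2K/8}.$$
By Lemma 10, success with probability $2/3$ requires $N+1\ge\frac23J^{\lambda^2K/8}$. This gives (b). ∎

**Proof of Theorem 2(c).** Choose $\rho$ so that $\tau=(1-4\rho)\kappa_t^->\kappa$. Maintain the best point $x\in T_s$ found so far, starting with $x_0$. Run one round for each level $L=\Delta,\Delta/2,\Delta/4,\dots$ with $L\ge\varepsilon$. Let $n_0=O(\Lambda)$ be the number of rounds.

In each round, build the list of Lemma 9 from $x$ and $L$. For every $R$ on the list, run Algorithm 1 on $(S(R),T_s)$ from $x_0$, with accuracy $\varepsilon/4$. By Lemma 7 and Proposition 4, $O(\Lambda)$ iterations give failure probability at most $1/(3n_0)$ whenever $\min_{S(R)}\ell\le\ell^*+\Delta$.

Only the codebook singled out by Lemma 9 matters in each round. So all the relevant runs succeed with probability at least $2/3$. On that event, we claim that at the start of level $L$,
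$$\ell(x)\le\min_{T_k}\ell+\varepsilon\qquad\text{or}\qquad\ell(x)\le\ell^*+L.$$
This holds initially, and the first alternative persists once it holds. If only the second holds, Lemma 9 applies, and the round ends with
$$\ell(x)\le\max\Big\{\min_{T_k}\ell,\ \ell^*+\frac L4\Big\}+\frac\varepsilon4.$$
This gives the claim at level $L/2$.

After the last round the level is below $\varepsilon$, so either alternative means success. The total cost is $O(\Lambda)$ rounds, each with $(C\log d)^{3k/2}$ runs of $O(d\Lambda)$ evaluations. All evaluations lie in $T_{s+1}$. ∎

**Proof of Theorem 2(d).** *A hard density.* For $z\in(0,1)$, let $\varrho(x)=A(1-x^2)^{-3/2}$ be a probability density on $[-z,z]$, and put $\vartheta=2\arcsin z$. Then
$$\int(1-x^2)\varrho=A\vartheta,\qquad\Big(\int\varrho^{1/3}\Big)^3=A\vartheta^3.$$
Let $e(j)$ be the least mean squared distance, under $\varrho$, to a set of $j$ points. Zador's theorem states that $j^2e(j)\to\frac1{12}(\int\varrho^{1/3})^3$ for every compactly supported density on the line (Graf and Luschgy, 2000, Theorem 6.2). So there is an integer $j_0=j_0(z)\ge0$ such that
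$$e(j)\ge e(j+j_0)\ge\frac{zA\vartheta^3}{12(j+j_0)^2}\qquad\text{for all }j\ge1.\tag{8}$$
Define
$$\kappa_t^+=\inf_{0<z<1}\frac{12\,(t+3+j_0(z))^2}{z\vartheta^2}.$$
Since $z\vartheta^2$ increases to $\pi^2$ as $z\to1$, we have $\kappa_t^+\sim12t^2/\pi^2$. Given $\kappa>\kappa_t^+$, fix $z$ for which the displayed fraction is below $\kappa$.

*Construction.* Use the codebook $\{0,2,\dots,2(k-1)\}$. Let $n=\lfloor d/(k-1)\rfloor$, and let $x_1,\dots,x_n$ be the quantiles of $\varrho$ at levels $1/n,\dots,1$. For each gap $l=1,\dots,k-1$, give $\mu$ the $n$ entries $2l-1+x_i$. Set the remaining entries to zero.

Obtain $Y\in T_k$ by rounding each entry of $\mu$, independently and without bias, to the endpoints of its gap. The total variance is
$$V=n(k-1)\big(A\vartheta+o(1)\big).$$
Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $k$.

*Distance to $T_s$.* Suppose a point of $T_s$ has $j_l$ values strictly inside gap $l$. Its values outside that gap approximate the entries in the gap no better than the two endpoints do. So its squared error on these entries is at least $n(e(j_l+2)-o(1))$. The error term is uniform, because squared distance to a nonempty subset of $[-1,1]$ is $4$-Lipschitz on that interval.

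The average of $j_l+2$ over the gaps is at most $t+3$. By (8) and Jensen's inequality,
$$\operatorname{dist}^2(\mu,T_s)\ge n(k-1)\Big(\frac{zA\vartheta^3}{12(t+3+j_0)^2}-o(1)\Big).$$
By our choice of $z$, there is $\gamma(t,\kappa)>0$ such that, once $d/k$ is large,
$$V\ge\gamma d\qquad\text{and}\qquad\kappa\operatorname{dist}^2(\mu,T_s)\ge V+\gamma d.$$
Lemma 11, with $\theta=\mu$, $B=2$ and the $d$ coordinates as blocks, gives (d). ∎

**Proof of Corollary 3.** If $k=O(\log d/\log\log d)$, the bound in (c) is polynomial. Conversely, the instances in (b) have $\Lambda=O(\log\log d)$, so a polynomial bound forces $k\log\log(d/k)=O(\log d)$. This first gives $k=O(\log d)$. Then $\log\log(d/k)\sim\log\log d$, and hence $k=O(\log d/\log\log d)$. ∎
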